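# A Short Proof of the $(2\ln n+1)$-Approximation for Vehicle Routing with Compatibility Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu, Nagarajan and Shen gave a $(2\lceil\ln n\rceil+1)$-approximation algorithm for minimum makespan vehicle routing with compatibility constraints, for $n$ customers in a symmetric metric. Their proof rests on Garg's 2-approximation for $k$-TSP and on an ellipsoid-based algorithm for maximum coverage with group budgets. We give a short, self-contained proof that needs neither. The resulting algorithm (i) has ratio at most $2\ln n+1$, (ii) is deterministic and (iii) solves no linear program.

**Keywords** vehicle routing, minimum makespan, approximation algorithm, pipage rounding

## 1 Introduction

In a Vehicle Routing Problem (VRP), a fleet based at a depot must be routed through a set of customers; see [16] for a survey. When the work should be finished early or shared evenly, one minimizes the makespan, which is the length of the longest route.

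This paper concerns the makespan objective when each vehicle is qualified for only some of the customers. Yu, Nagarajan and Shen [17] studied this model, motivated by home health care, and gave a logarithmic approximation algorithm. We prove their approximation theorem from first principles.

### 1.1 Problem Definition and Formulation

An instance of the minimum makespan VRP with compatibility constraints (VRPCC) has a depot $0$ and customers $V^+=\{1,\dots,n\}$. The distances $c_{ij}$ are non-negative, rational and symmetric, and they satisfy the triangle inequality. There is a fleet $K$ of $m$ vehicles, and vehicle $k$ may serve the customers in $V_k\subseteq V^+$. We assume that the instance is feasible, i.e., $\bigcup_{k}V_k=V^+$.

A *route for vehicle $k$* leaves the depot, visits distinct customers of $V_k$ (possibly none), and returns. The task is to choose one route per vehicle so that every customer is visited exactly once and the longest route is as short as possible. Visiting every customer at least once is enough, because skipping a visit never lengthens a route.

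For a walk or subgraph $H$, we write $c(H)$ for its length, counting repeated edges with multiplicity. Given customer weights $w$, we write $w(H)$ for the total weight of the distinct customers on $H$. Let $B$ be the optimal makespan, and let $D=2\max_v c_{0v}$ be the longest round trip to a single customer. By the triangle inequality,
$$D\le B\le nD. \tag{1}$$

### 1.2 Main Results

**Theorem 1.** *VRPCC admits a deterministic polynomial-time $(2\ln n+1)$-approximation algorithm.*

This implies the $2\lceil\ln n\rceil+1$ guarantee of [17, Theorem 2]. That paper also proves logarithmic hardness by a separate short reduction from set cover, which we neither use nor reprove.

In each round of the algorithm of [17], every vehicle receives a whole route of bounded length. This creates two difficult subproblems. Finding a good route of bounded length calls for a $k$-TSP algorithm. Coordinating the routes, so that a round covers a $1-1/e$ fraction of the remaining customers, calls for an exponential-size linear program.

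Both subproblems disappear if every vehicle receives only a *small fraction* of a route in each round. The route may then have any length, since only its weight per unit length matters, and a short induction finds a good one (Section 2). Since the steps are small, the vehicles can choose greedily, one after another. At the end we round the fractions at an extra cost of $D$ per vehicle (Section 3). No outside theorem is used.

### 1.3 Related Work

Constant-factor algorithms for the makespan objective are known for identical vehicles [8] and for vehicles with different speeds [11]. The algorithm of [17] for VRPCC combines the $k$-TSP algorithm of Garg [9] with the LP-based group coverage algorithm of Martin and Salavatipour [14]. Replacing the latter by the greedy algorithm of Chekuri and Kumar [5] gives the weaker ratio $2\lceil\log_2 n\rceil+1$, and still relies on [9]. Breen et al. [2] give a cleaner account of Garg's method, which retains its primal-dual, pruning, tie-breaking and vertex-picking stages.

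Our individual tools have known sources. Lemma 2 is a special case of a theorem of Post and Swamy [15], which builds on the line of work in [10, 4]. Its proof is an undirected version of the subtract, contract and shortcut argument of Dezfuli et al. [6]. Parametric search over a prize-collecting algorithm was used to find dense trees in [13]. Algorithm 1 is a variant of continuous greedy [3, 7], and each round is analyzed as in [5]. The rounding combines pipage rounding [1] with tour splitting [8], averaged over the starting point as in [12]. The contribution here is the combination, which bypasses $k$-TSP and group coverage with no loss in the ratio.

## 2 Finding Dense Routes for VRPCC

We first find a tree that is at least as good as every closed walk for a prize-collecting objective. Binary search then turns this into a route with large weight per unit length.

**Lemma 2.** *Consider the complete graph on $\{0\}\cup U$ with rational edge lengths $d\ge0$, not necessarily metric, and rational penalties $w_v\ge 0$ for $v\in U$. Define the value of a walk or connected subgraph $H$ containing $0$ as $d(H)+w(U\setminus H)$. In polynomial time, one can find a tree containing $0$ whose value is at most that of every closed walk from $0$.*

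*Proof.* We use induction on $|U|$; the case $U=\emptyset$ is trivial. Let $\theta$ be the smallest of all edge lengths and penalties, and subtract $\theta$ from each of them. A tree containing $0$ and $j$ nodes of $U$ pays for $j$ edges and $|U|-j$ penalties, so its value drops by exactly $\theta|U|$. A walk from $0$ through $j$ nodes of $U$ has at least $j$ edges, so its value drops by at least $\theta|U|$. It therefore suffices to solve the new instance, in which some length or penalty is zero. We shrink it by one of two operations.

- If $d_{uv}=0$, contract the edge $uv$, keeping the shorter of any two parallel edges. The merged node is the root if $0\in\{u,v\}$, and otherwise has penalty $w_u+w_v$.
- If $w_v=0$, delete $v$ and replace each remaining length $d_{ab}$ by $\min\{d_{ab},\,d_{av}+d_{vb}\}$.

Every closed walk from $0$ becomes one of no larger value in the smaller instance, by identifying $u$ with $v$ or by skipping $v$, respectively. Hence the tree $T'$ obtained recursively is at least as good as all these walks.

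Now undo the operation. In the first case, expand the merged node into the edge $uv$ if it lies on $T'$. In the second, replace each shortened edge $ab$ of $T'$ by the path $a,v,b$. The result is a connected subgraph containing $0$ whose value is at most that of $T'$, and we return any spanning tree of it. The recursion takes $O(|U|^3)$ additions, subtractions and comparisons. □

**Lemma 3.** *Given a vehicle $k$, rational customer weights $w\ge0$ and a rational $\delta>0$, one can find in polynomial time a route $Q$ for $k$ such that*
$$\frac{w(Q)}{c(Q)+\delta}\ \ge\ \frac{w(P)}{2c(P)+\delta}\qquad\text{for every route $P$ for $k$.}$$

*Proof.* Put $\rho(H)=w(H)/(2c(H)+\delta)$, and let $P$ maximize $\rho$ among the routes for $k$. It suffices to find a tree $T$ within $\{0\}\cup V_k$ that contains $0$ and has $\rho(T)\ge\rho(P)$. Indeed, doubling and shortcutting $T$ gives a route with the same customers and length at most $2c(T)$.

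Scale $w$, $c$ and $\delta$ to integers. For $\lambda\ge0$, let $T_\lambda$ be the tree given by Lemma 2 for $U=V_k$, lengths $2\lambda c$ and penalties $w$. Its guarantee can be rewritten as
$$w(T_\lambda)-\lambda\,(2c(T_\lambda)+\delta)\ \ge\ w(P)-\lambda\,(2c(P)+\delta).$$
Thus $\rho(T_\lambda)<\lambda$ implies $\rho(P)<\lambda$.

On trees and routes, the numerator and denominator of $\rho$ are at most $M=w(V^+)+2nD+\delta$. Start with $[a,b]=[0,M]$ and bisect: the midpoint $\lambda$ replaces $a$ if $\rho(T_\lambda)\ge\lambda$, and replaces $b$ otherwise. This maintains $\rho(T_a)\ge a$ and $\rho(P)<b$. After $O(\log M)$ steps we have $b-a\le 1/M^2$, so $\rho(T_a)>\rho(P)-1/M^2$. Distinct fractions with denominators at most $M$ differ by at least $1/M^2$. Therefore $\rho(T_a)\ge\rho(P)$. □

## 3 A $(2\ln n+1)$-Approximation Algorithm

Instances with $n=1$ or $D=0$ are trivial, so assume $n\ge2$ and $D>0$.

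A *plan* is a list of *entries* $(Q_i,p_i)$. Each entry belongs to one vehicle and consists of a route $Q_i$ for that vehicle and a rational $p_i\in[0,1]$. The same route may occur in several entries. The *load* of a vehicle is the sum of $p_i\,c(Q_i)$ over its entries. The *weight* of a customer $v$ and the *total weight* of the plan are
$$w_v=\prod_{i:\ v\in Q_i}(1-p_i),\qquad W=\sum_{v\in V^+}w_v .$$
When every $p_i$ is $0$ or $1$, the total weight counts the customers missed by the routes with $p_i=1$.

Algorithm 1 builds a plan greedily. It does not need to know $B$. It stops once $W<2$, which will leave at most one customer to be served separately.

> **Algorithm 1:** Fractional Greedy Algorithm for VRPCC
>
> **input:** a VRPCC instance
> **output:** a plan of total weight less than $2$
>
> 1. Start with the empty plan; set $\delta\leftarrow D/(3n)$ and $w_v\leftarrow1$ for all $v\in V^+$
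> 2. **while** $w(V^+)\ge2$ **do**
> 3. &emsp;**for** $k\in K$ **do**
> 4. &emsp;&emsp;$Q\leftarrow$ the route of Lemma 3 for $k$, $w$, $\delta$
> 5. &emsp;&emsp;give vehicle $k$ the entry $(Q,p)$, where $p=\delta/(c(Q)+\delta)$
> 6. &emsp;&emsp;$w_v\leftarrow(1-p)\,w_v$ for every customer $v$ on $Q$
> 7. **return** the plan

**Lemma 4.** *Algorithm 1 stops after $O(n^2\log n)$ rounds of the while-loop, and every load in its plan is at most $2B\ln(n/2)+B/3$.*

*Proof.* Let $\{P_k:k\in K\}$ be an optimal solution. Consider a round that starts with total weight $W$ and ends with weights $w'$ of total $W'$. Weights never increase, so by Lemma 3 the step of vehicle $k$ lowers the total weight by
$$p\,w(Q)=\frac{\delta\,w(Q)}{c(Q)+\delta}\ \ge\ \frac{\delta\,w'(P_k)}{2B+\delta},$$
where $w$ denotes the weights just before that step. The routes $P_k$ cover all customers, so summing over $k$ gives $W-W'\ge\delta W'/(2B+\delta)$. Hence
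$$W'\le\Big(1-\frac{\delta}{2B+2\delta}\Big)W\le e^{-\delta/(2B+2\delta)}\,W .$$

The total weight is initially $n$. If round $R$ is started, then $2\le n\,e^{-(R-1)\delta/(2B+2\delta)}$. Using $\ln(n/2)\le n/2-1$ and $n\delta=D/3\le B/3$, we get
$$R\delta\ \le\ (2B+2\delta)\ln(n/2)+\delta\ \le\ 2B\ln(n/2)+n\delta\ \le\ 2B\ln(n/2)+B/3 .$$
Each round adds $p\,c(Q)\le\delta$ to a vehicle's load, which proves the load bound. By (1) we have $B/\delta\le3n^2$, so $R=O(n^2\log n)$. □

The next lemma converts any plan into routes.

**Lemma 5.** *Given a plan with total weight $W$ and all loads at most $L$, one can find in polynomial time a route of length at most $L+D$ for each vehicle, such that at most $W$ customers are missed.*

*Proof.* We make every $p_i$ integral without increasing $W$. Entries with $c(Q_i)=0$ can be given $p_i=1$ at no cost. Call an entry *fractional* if $0<p_i<1$.

*Step 1: leave at most one fractional entry per vehicle.* Suppose that a vehicle has two fractional entries $i$ and $j$. Replacing $p_i,p_j$ by
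$$p_i+t/c(Q_i),\qquad p_j-t/c(Q_j)$$
keeps its load fixed. As a function of $t$, the weight $w_v$ is affine unless $v$ lies on both routes. In that case it is a quadratic whose $t^2$ coefficient is non-positive. So $W$ is concave in $t$.

The values of $t$ that keep both fractions in $[0,1]$ form a closed interval around $0$. By concavity, moving to one of its two endpoints does not increase $W$, and this makes $p_i$ or $p_j$ integral. Repeat while possible.

*Step 2: replace each remaining fractional entry by an arc.* Treat these entries one at a time. For an entry $(Q,p)$, view $Q$ as a circle of circumference $c(Q)$, and take a closed arc of length $p\,c(Q)$. Let $Q'$ be the route that visits the customers of this arc in order. Each of its two depot edges has length at most $D/2$, so
$$c(Q')\le p\,c(Q)+D .$$
Thus replacing $(Q,p)$ by $(Q',1)$ raises the vehicle's load by at most $D$.

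If the arc starts at a uniformly random point, it contains each customer of $Q$ with probability $p$. The replacement then preserves every $w_v$ in expectation, so some arc does not increase $W$. Sliding an arc forward until it starts at a customer loses no customer. We can therefore find a suitable arc by trying at most $n$ starting points.

All entries are now integral, and all loads are at most $L+D$. Each vehicle concatenates its routes with $p_i=1$ and shortcuts the result. The number of missed customers equals the final total weight, which is at most the initial one. □

*Proof of Theorem 1.* Run Algorithm 1 and round its plan by Lemma 5. Since $W<2$, at most one customer is missed. Add that customer, if there is one, to the route of a compatible vehicle at an extra cost of at most $D$, and skip all repeated visits. By Lemma 4 and (1), the makespan is at most
$$2B\ln(n/2)+\frac B3+2D\ \le\ \Big(2\ln n+\frac73-2\ln2\Big)B\ <\ (2\ln n+1)\,B,$$
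because $\ln2>2/3$.

For the running time, Algorithm 1 makes $O(mn^2\log n)$ calls to Lemma 3 and creates one entry per call. Each rounding operation removes at least one fractional entry. All numbers have polynomial bit length. Indeed, every weight in Algorithm 1 is a product of polynomially many factors $c(Q)/(c(Q)+\delta)$. In Step 1 of the rounding, the new amounts $p_i\,c(Q_i)$ are sums and differences of old amounts and route lengths, so they keep a fixed common denominator. The algorithm is thus deterministic and runs in polynomial time. □

## References

[1] A. A. Ageev and M. I. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8(3):307–328, 2004.

[2] E. Breen, R. Mirka, Z. Wang, and D. P. Williamson. Revisiting Garg's 2-approximation algorithm for the $k$-MST problem in graphs. In *Proceedings of SOSA*, 2023. arXiv:2306.01867.

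[3] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766, 2011.

[4] K. Chaudhuri, B. Godfrey, S. Rao, and K. Talwar. Paths, trees, and minimum latency tours. In *Proceedings of FOCS*, pages 36–45, 2003.

[5] C. Chekuri and A. Kumar. Maximum coverage problem with group budget constraints and applications. In *Proceedings of APPROX*, pages 72–83, 2004.

[6] S. Dezfuli, Z. Friggstad, I. Post, and C. Swamy. Combinatorial algorithms for rooted prize-collecting walks and applications to orienteering and minimum-latency problems. In *Proceedings of IPCO*, 2022. arXiv:2111.07414.

[7] M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. In *Proceedings of FOCS*, pages 570–579, 2011.

[8] G. N. Frederickson, M. S. Hecht, and C. E. Kim. Approximation algorithms for some routing problems. *SIAM Journal on Computing*, 7(2):178–193, 1978.

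[9] N. Garg. Saving an epsilon: A 2-approximation for the $k$-MST problem in graphs. In *Proceedings of STOC*, pages 396–402, 2005.

[10] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24(2):296–317, 1995.

[11] I. L. Gørtz, M. Molinaro, V. Nagarajan, and R. Ravi. Capacitated vehicle routing with nonuniform speeds. *Mathematics of Operations Research*, 41(1):318–331, 2016.

[12] M. Haimovich and A. H. G. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research*, 10(4):527–542, 1985.

[13] B. Hermans, R. Leus, and J. Matuschke. Exact and approximation algorithms for the expanding search problem. *INFORMS Journal on Computing*, 34(1):281–296, 2022.

[14] C. S. Martin and M. R. Salavatipour. Minimizing latency of capacitated $k$-tours. *Algorithmica*, 80(8):2492–2511, 2018.

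[15] I. Post and C. Swamy. Linear programming-based approximation algorithms for multi-vehicle minimum latency problems. In *Proceedings of SODA*, 2015. arXiv:1411.4573.

[16] P. Toth and D. Vigo. *Vehicle Routing: Problems, Methods, and Applications*. SIAM, 2014.

[17] M. Yu, V. Nagarajan, and S. Shen. An approximation algorithm for vehicle routing with compatibility constraints. *Operations Research Letters*, 46(6):579–584, 2018.
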